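# Read It Again: State Space Models Need a Large State or a Long Look-Back to Retrieve

Claude

*Autonomous unpublished manuscript*

## Abstract

A generalized state space model (GSSM) cannot copy a context that is larger than its state. Jelassi et al. (2024) proved this and proposed letting such models look back at the text. We ask how much they then have to re-read. One look-back per token is enough for copying, but retrieval by content is much harder. Suppose that a model with $S$ bits of state reads a phone book with $L$ entries, receives a name, and re-reads $T$ entries. The best general lower bound, $T=\tilde\Omega(L/S)$, is Yao's 1990 bound for function inversion. We improve it polynomially in two settings. Every GSSM that chooses its look-backs in one round needs $T=\Omega(\min\{L,(L/S)^{3/2}\})$. Every reversible GSSM with a bounded window, which includes deep linear attention, needs $T=\Omega(\min\{L,(L/S)^2\})$ even if its look-backs are fully adaptive. Below these thresholds, the model cannot beat guessing by a constant. Conversely, a large window and adaptive look-backs achieve $T=\tilde O((L/S)^3)$ once $S$ exceeds roughly $L^{2/3}$. The lower bounds come from a new argument that repeatedly rewinds the model over one part of its input.

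## 1 Introduction

State space models process each token with a fixed amount of memory, while transformers keep a cache that grows with the context. Jelassi et al. (2024) showed what this saving costs. A small transformer copies very long strings by matching $n$-grams, whereas a GSSM needs a state as large as the string. They also found that pretrained state space models are poor at looking up a number in a phone book. They closed with a proposal: people memorize little but can consult the page, so a GSSM should be allowed to do the same.

We study the version of this proposal that preserves the efficiency of a GSSM. The model keeps no per-token cache. The raw text remains available, and the model pays for each position that it re-reads. This removes the copying barrier, since a model that stores a counter copies any string with one look-back per token. The phone book is different, because the model has to know *where* to look.

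It is tempting to argue that a small state cannot locate most names, so the model must scan most of the book. This argument is wrong. Entries unrelated to the query can help to decode the state, and we use Hellman's (1980) tables to build a GSSM whose state and look-back are both about $L^{3/4}$. Indeed, lookup with look-back is an instance of *function inversion with preprocessing*. For that problem, Yao's (1990) bound $ST=\tilde\Omega(L)$ is still the best general lower bound, even for non-adaptive queries.

A GSSM, however, has to build its summary in a single pass with small memory. We show that this restriction makes much stronger bounds provable (Table 1). Our bounds place no limit on the computation performed after the query arrives.

| Model | Look-back | Entries re-read | Source |
|---|---|---|---|
| Any $S$-bit summary | adaptive | $\tilde\Omega(L/S)$ | Yao (1990) |
| Any GSSM | one round | $\Omega(\min\{L,(L/S)^{3/2}\})$ | Theorem 2.5 |
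| Reversible, window $\kappa$ | adaptive | $\Omega(\min\{L,\,L^2/((\kappa+1)S^2)\})$ | Theorem 2.6 |
| Reversible, large window | adaptive | $\tilde O((L/S)^3)$ suffices | Theorem 2.4 |

*Table 1: The cost of one phone-book lookup. Parameter ranges are given in the theorems.*

For example, when $S=L^{1/3}$, Yao's bound leaves room for $L^{2/3}$ look-backs. We show that a constant fraction of the book must be re-read, by any one-round model and by any reversible model with a bounded window. In the reversible case we obtain $TS^2=\Omega(L^2)$, which is Hellman's tradeoff curve. To our knowledge, these are the first unconditional polynomial improvements on Yao's bound that allow both nonlinear summaries and arbitrary decoding.

## 2 Theory: Retrieval with Look-Back

We first define the model and show that look-back can help. We then state the two lower bounds and explain their common idea. All proofs are in the appendices.

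### 2.1 Setting

**The phone-book task.** An *entry* is an element of $\Sigma=[M]\times[D]$, consisting of a name and a number. A phone book $X=(X_1,\dots,X_L)$ has independent uniform entries. After reading it, the model receives the name $y$ of $X_{i^*}$, where $i^*$ is uniform in $[L]$. It must output the number of $X_{i^*}$. When names are distinct, one attention head solves this task by matching $y$ against the cached names.

**Generalized state space models.** A GSSM has at most $2^S$ states and updates $s_j=u_j(s_{j-1},X_j)$ from a fixed initial state. The maps $u_j$ are arbitrary. We write $\sigma=s_L$ for the state at the end of the book.

**Look-back.** Given $\sigma$ and $y$, the model reads at most $T$ entries by position. The look-back is *one-round* if the positions form a set $Q(\sigma,y)$ that is chosen before any of them is read. It is *adaptive* if each position may depend on the entries read so far. The *transcript* $\tau(y)$ consists of $\sigma$, $y$, and the positions and entries that were read. The answer is any function of the transcript. We assume $S,T\ge1$ throughout.

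Our lower bounds show that the model does not even notice that the name is in the book.

**Definition 2.1.** Let $x$ be a uniform entry independent of $(X,i^*)$. A model is *$\epsilon$-blind* if
$$\big(i^*,\,X_{i^*},\,\tau(\mathrm{name}(X_{i^*}))\big)\qquad\text{and}\qquad\big(i^*,\,x,\,\tau(\mathrm{name}(x))\big)$$
are within total variation distance $\epsilon$. We call these the *planted* and the *null* experiment.

In the null experiment, $i^*$ and the number of $x$ are independent of the transcript. Hence an $\epsilon$-blind model outputs the correct number with probability at most $1/D+\epsilon$, and the correct position with probability at most $1/L+\epsilon$. Our bounds extend to randomized models by conditioning on the random seed.

**Reversible models.** The second lower bound concerns models that can be run backwards when the text is available.

**Definition 2.2.** A GSSM is *reversible with window $\kappa\ge0$* if its state consists of the last $\kappa$ entries and a *core* $c_j$ satisfying
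$$c_j=\pi_j[X_{j-\kappa},\dots,X_j](c_{j-1}),$$
where every $\pi_j[\cdot]$ is a permutation of the possible cores. Entries with index at most $0$ are blank. Both parts of the state count towards $S$.

For example, consider a network of depth $r$ with inputs $z^0_j=X_j$ and layers
$$h^\ell_j=h^\ell_{j-1}+\phi^\ell_j(z^{\ell-1}_{j-n},\dots,z^{\ell-1}_j),\qquad z^\ell_j=\psi^\ell_j(h^\ell_j,z^{\ell-1}_{j-n},\dots,z^{\ell-1}_j).\tag{1}$$
The functions $\phi^\ell_j,\psi^\ell_j$ are arbitrary, and $h^\ell_j$ lies in a finite abelian group, as in exact fixed-point arithmetic. This covers any stack of decay-free linear attention, sliding-window attention, short convolutions and MLPs.

**Proposition 2.3.** *The network (1) can be run as a reversible GSSM with window $rn$ and core $(h^1,\dots,h^r)$.*

### 2.2 A polynomial state allows sublinear look-back

**Construction: Hellman tables on blocks.** Hashing the name at one position gives a pointer to another position, so the book defines chains of pointers. The model buffers one block of the book at a time and stores the endpoints of some chains within that block. To find a name, it follows pointers until it meets a stored endpoint. It then walks that chain from its start.

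**Theorem 2.4.** *Fix $\epsilon\in(0,1/2)$, let $M\ge L^2/\epsilon$, and let $t$ be an integer with $1\le t\le(L/2)^{1/3}$. There is a reversible GSSM with window $\lceil L/t\rceil$ and adaptive look-back that has error at most $\epsilon$ and*
$$S=O_\epsilon\big((L/t)\log(MD)\big),\qquad T=O_\epsilon(t^3).$$

If $M$ and $D$ are polynomial in $L$, then $t\approx L^{1/4}$ gives $S,T=\tilde O(L^{3/4})$. This theorem is a direct adaptation of Hellman's method. It shows that a lower bound must account for indirect uses of the text.

### 2.3 One round of look-back cannot replace the state

Our first lower bound holds for every GSSM, including Mamba (Gu & Dao, 2023) and LSTMs.

**Theorem 2.5.** *For every $\epsilon\in(0,1)$ there is $c>0$ such that the following holds for all $L,M,D$. Every GSSM with $S$ bits of state and one-round look-back is $\epsilon$-blind if*
$$T\le c\cdot\min\{L,\ (L/S)^{3/2}\}.$$

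The retrieved entries need not include the queried one. The model may use them in any way, for example as a key for decoding its state.

### 2.4 Adaptive look-back cannot replace the state of a reversible model

For reversible models we allow unlimited interaction with the text. When the window is short, we also obtain a larger exponent.

**Theorem 2.6.** *For every $\epsilon\in(0,1)$ there is $c>0$ such that the following holds for all $L,M,D,\kappa$. Every reversible GSSM with window $\kappa$, $S$ bits of state and adaptive look-back is $\epsilon$-blind if*
$$(\kappa+1)S\le cL\qquad\text{and}\qquad T\le c\cdot\min\Big\{L,\ \frac{L^2}{(\kappa+1)S^2}\Big\}.$$

The window is part of the state, so $\kappa\le S$. The two theorems therefore give the following.

**Corollary 2.7.** *Fix $\epsilon>0$ and $D\ge2$. A model that answers correctly with probability greater than $1/D+\epsilon$ must re-read $\Omega(L)$ entries in each of these cases:*

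1. *Its look-back is one-round and $S\le L^{1/3}$.*
2. *It is reversible with a bounded window and $S=o(L^{1/2})$.*
3. *It is reversible with any window and $S=o(L^{1/3})$.*

Together with Theorem 2.4, this shows that a polynomial state is both necessary and sufficient for a reversible model to avoid scanning the book. The threshold lies between $L^{1/3}$ and $L^{2/3+o(1)}$.

The bounds also apply to function inversion itself.

**Corollary 2.8.** *Let $f:[L]\to[L]$ be uniformly random. Suppose that an algorithm computes its advice in one pass over $f(1),\dots,f(L)$ with $S$ bits of memory. Suppose that it then inverts $f(i^*)$ with constant probability using $T$ queries.*

1. *If the queries depend only on the advice and the challenge, then $T=\Omega(\min\{L,(L/S)^{3/2}\})$.*
2. *If every step of the pass permutes the memory states, then $T=\Omega(\min\{L,(L/S)^2\})$, even with adaptive queries.*

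**Remark 2.9.** A uniform string cut into consecutive $(n+1)$-grams is a phone book. Treating each of the $n+1$ offsets separately, we get the same lower bounds for the suffix-key $n$-gram lookup task of Jelassi et al. (2024). Here $L$ is the string length divided by $n+1$.

### 2.5 The idea: rewinding the model

Let $A$ describe the model before it reads an entry $U$, and let $B$ be its state afterwards. For each name $y$, we associate a vector with $A$ and a vector with $B$. Each is the square root of the conditional distribution of what a search for $y$ will see.

For a *random* name, the two vectors have a small squared distance $\delta$. The state spreads $S$ bits over $L$ positions, so a search learns little about a typical position that it does not read. But we need the vectors to be close for the name *in $U$*. The pair $(A,B)$ may determine that name, so a bound for random names does not apply to it.

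To get around this, we rewind the model. We resample $A$ given $B$, run the model forward on a resampled entry, and repeat. An $S$-bit state cannot keep recording new entries for many more than $S$ rounds. As a result, some earlier state $R$ of this walk makes $U$ nearly independent of $(A,R)$, and also nearly independent of $(R,B)$.

The walk is a reversible Markov chain, so squared distances along it grow at most linearly. For random names, the vector of $R$ is thus within squared distance $O(S\delta)$ of both other vectors. By near-independence, each of these two comparisons also holds for the name in $U$. The triangle inequality finishes the argument whenever $S\delta\ll1$.

It remains to make $\delta$ small. We condition on the searches for about $L/T$ other names, after which one more search reveals little that is new. For reversible models with a bounded window, this gives $\delta\approx(S/L)(T/L)$ and hence Theorem 2.6. For general models, we rewind over a whole block and change about $L/T$ entries in each round. This gives Theorem 2.5.

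## 3 Related Work

Memory lower bounds for copying and recall were given by Jelassi et al. (2024), Arora et al. (2024) and Wen et al. (2024). These arguments assume that the text is gone once it has been read. Wen et al. also show that a retrieval tool restores the missing power, but their tool performs the search for the model. Malach et al. (2025) show that interactive tools let GSSMs length-generalize, while a single tool call does not. Their negative result concerns long outputs, whereas ours concerns one short answer. Cooper et al. (2026) and Eitan et al. (2026) study hybrids that retain attention layers.

Function inversion with preprocessing goes back to Hellman (1980), whose tradeoff was made rigorous by Fiat and Naor (1999). Naor and Sieradzki (2026) improved it by a logarithmic factor and review the current lower bounds. Gál and Miltersen (2007) proved a bound similar to Yao's for substring search. Corrigan-Gibbs and Kogan (2019) related the two problems. They also showed that a large enough improvement of Yao's bound for unrestricted preprocessing would imply new circuit lower bounds, even for non-adaptive queries.

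Stronger bounds are known for restricted decoders. These include chain-following algorithms (Barkan et al., 2006; see also arXiv:2612.50195) and non-adaptive algorithms that output one of their queries (Golovnev et al., 2023). Dvořák et al. (2021) prove a non-adaptive bound under the network coding conjecture.

The closest result to ours is due to Chawin et al. (2020). They prove $S+T=\tilde\Omega(L)$ when the advice is linear in the function, or can be computed with little communication from additive shares of it. They also treat non-adaptive affine decoders. Their bound is stronger where it applies. It cannot extend to all one-pass advice, by Theorem 2.4.

Our proof combines several known tools. The linear growth of squared distances is the Markov type 2 property of Hilbert space (Ball, 1992). The use of entropy increments along a walk follows Kaimanovich and Vershik (1983). Conditioning on other searches is a form of correlation rounding (Raghavendra & Tan, 2012). Lemma B.4 is a version of the Pythagorean lemma of Bar-Yossef et al. (2004). The new step is the rewinding argument, which transfers a bound from random queries to planted ones.

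## 4 Discussion

Access to the text makes copying easy for a GSSM, but it does not make retrieval easy. In both settings that we analyze, a model with a small state can do no better, up to a constant factor, than scanning the book. A hybrid that is meant to retrieve cheaply therefore needs something more, such as a large state or an index written outside the state.

Our results leave real gaps. The lower-bound exponents $3/2$ and $2$ do not match the upper-bound exponent $3$, and the upper bound uses a large window. We do not improve Yao's bound for a general GSSM with adaptive look-back. In particular, models with forget gates are covered only by Theorem 2.5. The obstacle is that rewinding resamples information that the model has erased, and an adaptive search may depend on that information. Finally, we allow look-backs only after the query. A model that re-reads the text while building its state is outside our setting.

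---

## A Proofs – Upper Bound

### A.1 Proof of Proposition 2.3

Fix a time $j$. We claim that the values of $z^\ell$ at times $j-(r-\ell)n,\dots,j$ are determined by $h^1_{j-1},\dots,h^\ell_{j-1}$ and $X_{j-rn},\dots,X_j$.

This is clear for $\ell=0$. If it holds for $\ell-1$, then the increments of $h^\ell$ at times $j-(r-\ell)n,\dots,j$ are determined. Adding or subtracting them from $h^\ell_{j-1}$ gives $h^\ell$ at those times, and hence $z^\ell$.

So step $j$ adds to each $h^\ell$ a function of the lower accumulators and of $X_{j-rn},\dots,X_j$. For fixed entries this map is triangular, and therefore a permutation. The same backward computation recovers the activations that the network caches from the current core and the last $rn$ entries. ∎

### A.2 Proof of Theorem 2.4

All names are distinct with probability at least $1-\epsilon/2$. Fix such a book and fix $i^*$. Let $w=\lceil L/t\rceil\ge2t^2$, and cover $[L]$ by at most $t$ blocks of $w$ consecutive positions. Let $q=\lfloor w/(2t^2)\rfloor$, so that $q\ge w/(4t^2)$.

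**One table.** Identify a block with $[w]$. Choose a uniformly random function $g:[M]\to[w]$ and $q$ independent uniform starting points. Let $\varphi(z)=g(\mathrm{name}(X_z))$. Since names are distinct, $\varphi$ is a uniformly random map on $[w]$. The *chain* from $z$ is $z,\varphi(z),\dots,\varphi^{t-1}(z)$, and the table stores its *endpoint* $\varphi^t(z)$.

Given $y$, the model computes $p_1=g(y)$ and $p_{l+1}=\varphi(p_l)$ for $l<t$. It then reads every chain whose endpoint lies in $\{p_1,\dots,p_t\}$. If $i^*=\varphi^l(z)$ lies on a chain, then $p_{t-l}=\varphi^t(z)$, so the entry is found.

**Coverage.** Generate the chains one point at a time. While a chain has met no earlier point, its next point is uniform. So each chain consists of $t$ new points with probability at least $1-qt^2/w\ge1/2$. The chains thus cover at least $qt/2\ge w/(8t)$ points in expectation. By symmetry, each position is covered with probability at least $1/(8t)$.

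**Cost.** Let $Z$ consist of $p_1,\dots,p_t$, together with $i^*$ if it lies in the block. Computing the $p_l$ reveals $\varphi$ only on $Z$. The successive points from a starting point are uniform until they hit $Z$ or repeat. So a chain or its endpoint meets $Z$ with probability at most $(t+1)^2/w\le4t^2/w$. At most two chains are read in expectation, and the table costs at most $3t$ expected look-backs.

**The model.** Use $\lceil8t\ln(4/\epsilon)\rceil$ independent tables for each block. Then $i^*$ is missed with probability at most $\epsilon/4$. The expected total number of look-backs is $O_\epsilon(t^3)$. Stopping at $4/\epsilon$ times this bound adds error at most $\epsilon/4$. By averaging, we can fix the hash functions and starting points as parameters.

At the last step of a block, the whole block is available in the window. The model XORs the block's endpoints into a reserved part of the core, which is a permutation. The endpoints take $O_\epsilon(t^2q\log w)=O_\epsilon(w\log w)$ bits in total, and the window takes $O(w\log(MD))$ bits. ∎

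## B Proofs – Lower Bounds

### B.1 Technical Lemmas

All random variables are finite, and entropies are in nats. A variable with at most $2^S$ values has entropy at most $S$. For a tuple $Z$ of $q$ entries, define its *deficiency*
$$\operatorname{def}(Z\mid Y)=q\ln|\Sigma|-H(Z\mid Y)\ \ge 0.$$
It satisfies
$$\operatorname{def}(Z,Z'\mid Y)=\operatorname{def}(Z\mid Y)+\operatorname{def}(Z'\mid Z,Y),\qquad \operatorname{def}(Z\mid Y,Y')=\operatorname{def}(Z\mid Y)+I(Z;Y'\mid Y).$$
In particular, deficiency increases under conditioning and is superadditive over coordinates. By Pinsker's inequality, replacing $Z$ with an independent uniform tuple changes the law of $(Z,Y)$ by at most $\sqrt{\operatorname{def}(Z\mid Y)/2}$ in total variation.

For a distribution $P$, let $\sqrt P$ be the unit vector of square roots of its probabilities. We use the standard inequalities $\mathrm{TV}(P,P')\le\|\sqrt P-\sqrt{P'}\|$ and $\|\sqrt P-\sqrt{P'}\|^2\le\mathrm{KL}(P\,\|\,P')$. The second one gives
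$$\mathbb E\,\big\|\sqrt{\mathrm{law}(V\mid Y,Z)}-\sqrt{\mathrm{law}(V\mid Y)}\big\|^2\le I(V;Z\mid Y).\tag{2}$$

**Lemma B.1.** *Suppose that an adaptive procedure, given $\sigma$ and independent randomness, reads a set $K$ of positions. Let $\Gamma$ consist of $\sigma$, the randomness, and everything read. Then $\mathbb E_\gamma\operatorname{def}(X_{[L]\setminus K}\mid\Gamma=\gamma)\le S$.*

*Proof.* Fix the randomness. For each value $s$ of $\sigma$, the leaves of the procedure partition $\Sigma^L$ into subcubes $C$. Put $p_{s,C}=\Pr[\sigma=s\mid X\in C]$. Given $\sigma=s$ and $X\in C$, the book is uniform on a $p_{s,C}$ fraction of $C$, so the deficiency is $\ln(1/p_{s,C})$. By concavity of $p\ln(1/p)$,
$$\sum_s\sum_C\Pr[X\in C]\,p_{s,C}\ln\frac1{p_{s,C}}\le H(\sigma)\le S.\qquad∎$$

**Lemma B.2 (Rewinding).** *Let $(A,U,B)$ be jointly distributed and let $k\ge1$ be an integer. There is a random variable $R$ with the same law as $B$ such that:*

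1. *$R$ is independent of $(U,B)$ given $A$.*
2. *$I(R;U\mid B)\le H(B)/k$.*
3. *For all maps $f,g$ into a Euclidean space, $\mathbb E\|g(R)-g(B)\|^2\le2k\,\mathbb E\|f(A)-g(B)\|^2$.*

*Proof.* Draw $B_0$ from the law of $B$. For $j\ge1$, draw $A_j$ from the law of $A$ given $B=B_{j-1}$. Then draw $(U_j,B_j)$ from the law of $(U,B)$ given $A=A_j$. Each triple $(A_j,U_j,B_j)$ has the law of $(A,U,B)$.

Since $I(B_0;B_0)=H(B)$, some $j\in[k]$ satisfies
$$I(B_0;B_{j-1})-I(B_0;B_j)\le H(B)/k.$$
Identify $(A,U,B)$ with $(A_j,U_j,B_j)$ and set $R=B_0$. Item 1 holds by construction. Item 2 follows from data processing:
$$I(B_0;U_j\mid B_j)=I(B_0;U_j,B_j)-I(B_0;B_j)\le I(B_0;B_{j-1})-I(B_0;B_j).$$

The transition operator of the chain $(B_l)$ is $\mathsf Pg=\mathbb E\big[\mathbb E[g(B)\mid A]\bigm| B\big]$. It is self-adjoint on $L^2(\mathrm{law}(B))$, with spectrum in $[0,1]$. Since $1-\lambda^j\le k(1-\lambda)$ on this interval,
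$$\mathbb E\|g(B_0)-g(B_j)\|^2=2\langle g,(1-\mathsf P^j)g\rangle\le2k\langle g,(1-\mathsf P)g\rangle=2k\,\mathbb E\big\|g(B)-\mathbb E[g(B)\mid A]\big\|^2.$$
The conditional expectation is the best predictor of $g(B)$ from $A$, which proves item 3. ∎

The next lemma transfers closeness from a random entry to an entry of $U$.

**Lemma B.3 (Planting).** *Let $(A,U,B)$ be jointly distributed, with $U=(U_1,\dots,U_q)\in\Sigma^q$. For each $x\in\Sigma$, let $F_x(A)$ and $G_x(B)$ be vectors of norm at most $1$, and let $f_x(A)$ and $g_x(B)$ be arbitrary vectors in the same space. Suppose that for an independent uniform $x$,*
$$\mathbb E\|f_x(A)-g_x(B)\|^2\le\delta,\qquad\mathbb E\|F_x(A)-f_x(A)\|^2\le\rho,\qquad\mathbb E\|G_x(B)-g_x(B)\|^2\le\rho.$$
*Then for every integer $k\ge1$,*
$$\sum_{l=1}^q\mathbb E\|F_{U_l}(A)-G_{U_l}(B)\|\le4q\big(\sqrt{k\delta}+\sqrt\rho\big)+2\sqrt{q\operatorname{def}(U\mid A)}+2\sqrt{q\big(\operatorname{def}(U\mid B)+H(B)/k\big)}.$$

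*Proof.* Take $R$ from Lemma B.2, and apply item 3 for each $x$. Since $R$ has the law of $B$, an independent uniform $x$ satisfies
$$\mathbb E\|F_x(A)-G_x(R)\|\le2\sqrt\rho+\sqrt\delta+\sqrt{2k\delta},\qquad\mathbb E\|G_x(R)-G_x(B)\|\le2\sqrt\rho+\sqrt{2k\delta}.$$
The two right-hand sides sum to at most $4(\sqrt{k\delta}+\sqrt\rho)$.

Both norms lie in $[0,2]$. By Pinsker's inequality, replacing $x$ with $U_l$ increases the first expectation by at most $\sqrt{2\operatorname{def}(U_l\mid A,R)}$. It increases the second by at most $\sqrt{2\operatorname{def}(U_l\mid B,R)}$. By superadditivity and items 1 and 2,
$$\sum_l\operatorname{def}(U_l\mid A,R)\le\operatorname{def}(U\mid A),\qquad\sum_l\operatorname{def}(U_l\mid B,R)\le\operatorname{def}(U\mid B)+H(B)/k.$$
The triangle inequality through $G_{U_l}(R)$ and Cauchy–Schwarz complete the proof. ∎

**Lemma B.4 (Cut and paste).** *Let $C_v^-\times C_v^+$ be disjoint product sets indexed by $v$. Let $\mu,\bar\mu$ be distributions on the first factor, and $\nu,\bar\nu$ distributions on the second. Define*
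$$F(v)=\sqrt{\mu(C^-_v)\bar\nu(C^+_v)},\qquad G(v)=\sqrt{\bar\mu(C^-_v)\nu(C^+_v)},\qquad F'(v)=\sqrt{\mu(C^-_v)\nu(C^+_v)}.$$
*Then $\langle F',F\rangle\ge2\langle F,G\rangle-1$.*

*Proof.* Put $G'(v)=\sqrt{\bar\mu(C^-_v)\bar\nu(C^+_v)}$. By the AM–GM inequality,
$$F'(v)F(v)+G'(v)G(v)=\big(\mu(C_v^-)+\bar\mu(C_v^-)\big)\sqrt{\nu(C_v^+)\bar\nu(C_v^+)}\ge2F(v)G(v).$$
Sum over $v$. Disjointness gives $\|G\|,\|G'\|\le1$, so $\langle G',G\rangle\le1$. ∎

### B.2 Proof of Theorem 2.5

**Step 1: Parameters.** Let $\eta=\epsilon/18$ and $c=\eta^5$. Set
$$m=\lfloor\eta L/T\rfloor,\qquad k=\lceil S/(\eta^2m)\rceil,\qquad w=km.$$
The hypothesis and $T\ge1$ give $m\ge\max\{1,\eta L/(2T)\}$, $S\le\eta^3L$ and $S^3T^2\le\eta^{10}L^3$. Hence
$$\frac{S}{\eta^2}\le w\le2\eta L,\qquad\frac{k^2S}{L}\le\frac{2S}L+\frac{8S^3T^2}{\eta^6L^3}\le\eta^2.\tag{3}$$
Divide $[L]$ into consecutive *blocks* of length $w$, leaving fewer than $w$ positions over. Divide each block into $k$ *segments* of length $m$. There are at most $L/m$ segments. We write $Q(y)$ for $Q(\sigma,y)$.

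**Step 2: Conditioning on other searches.** Given $\sigma$, let $K_0$ be the set of positions that lie in $Q(y)$ for more than a $1/m$ fraction of the names. Then $|K_0|\le Tm$. Draw independent uniform names $y_1,\dots,y_m$, and put
$$K_j=K_0\cup Q(y_1)\cup\dots\cup Q(y_j),\qquad\Gamma_j=(\sigma,y_1,\dots,y_j,X_{K_j}).$$
Note that $|K_j|\le2\eta L$. By Lemma B.1 and the chain rule, the quantity
$$\Phi_j=\mathbb E_\gamma\sum_{i\notin K_j}\operatorname{def}(X_i\mid X_{<i},\Gamma_j=\gamma)$$
lies in $[0,S]$. Define
$$\iota_i(\gamma,y)=I(X_i;X_{Q(y)}\mid X_{<i},\Gamma_j=\gamma),\qquad\Delta_j=\mathbb E_{\gamma,y}\sum_{i\notin K_j\cup Q(y)}\iota_i(\gamma,y),$$
where $y$ is an independent uniform name.

Conditioning further on $X_{Q(y)}$ raises the deficiency of position $i$ by $\iota_i(\gamma,y)$. Each $i\notin K_j$ stays outside $Q(y)$ with probability at least $1-1/m$. Therefore
$$\Phi_{j+1}\ge\Delta_j+(1-1/m)\Phi_j.$$
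Summing over $0\le j<m$ gives $\sum_j\Delta_j\le2S$. Fix $j$ with $\Delta_j\le2S/m$, and write $\Gamma=\Gamma_j$ and $K=K_j$.

**Step 3: The vectors.** Condition on $\Gamma=\gamma$. The book is now uniform among those that have the prescribed entries on $K$ and lead to $\sigma$. Let $W$ be a segment in a block $\Lambda$ with last position $e$. Define
$$U=X_{W\setminus K},\qquad A=X_{[1,e]\setminus(W\setminus K)},\qquad B=s_e,\qquad Z_y=X_{Q(y)\cap(e,L]}.$$
Given $X_{\le e}$, the suffix is uniform among those that agree with $\gamma$ and lead from $B$ to $\sigma$. Thus $\mathrm{law}(Z_y\mid A,U)=\mathrm{law}(Z_y\mid B)$.

Say that $y$ *avoids* $W$ if $Q(y)$ is disjoint from $W\setminus K$. For an entry $x$ whose name $y$ avoids $W$, set
$$F_x(A)=\sqrt{\mathrm{law}(Z_y\mid A)},\qquad G_x(B)=\sqrt{\mathrm{law}(Z_y\mid B)}.$$
For other entries, set both vectors to zero.

Suppose that $y$ avoids $W$, and put $N=\Lambda\setminus(K\cup Q(y))$, which contains $W\setminus K$. By (2) and the chain rule,
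$$\begin{aligned}\mathbb E\|F_x(A)-G_x(B)\|^2&\le I(U;Z_y\mid A)\le I(X_N;Z_y\mid X_{[1,e]\setminus N})\\&=\sum_{i\in N}I\big(X_i;Z_y\mid X_{<i},X_{Q(y)\cap(i,e]}\big)\le\sum_{i\in N}\iota_i(\gamma,y).\end{aligned}$$
Let $\delta_W$ be the average of $\mathbb E\|F_x(A)-G_x(B)\|^2$ over uniform $x$. Each block has $k$ segments, so
$$\mathbb E_\gamma\sum_W\delta_W\le k\Delta_j\le2kS/m.\tag{4}$$

**Step 4: Planting.** We now bound the deficiencies in Lemma B.3. By the chain rule, $\operatorname{def}(U\mid A)\le\operatorname{def}(X_{\Lambda\setminus K}\mid X_{<\min\Lambda})$. Summing over segments and using Lemma B.1,
$$\mathbb E_\gamma\sum_W\operatorname{def}(U\mid A)\le kS.\tag{5}$$
The segments of a block share the same $B$. Hence
$$\sum_{W\subseteq\Lambda}\operatorname{def}(U\mid B)\le\operatorname{def}(X_{\Lambda\setminus K}\mid B)\le\operatorname{def}(X_{\Lambda\setminus K})+S.$$
Summing over blocks, and using $H(B)\le S$, Lemma B.1 and (3),
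$$\mathbb E_\gamma\sum_W\big(\operatorname{def}(U\mid B)+H(B)/k\big)\le S+\frac{LS}{w}+\frac{LS}{mk}\le3\eta^2L.\tag{6}$$

Apply Lemma B.3 for each $\gamma$ and $W$, with $f=F$, $g=G$, $\rho=0$ and $q=|W\setminus K|\le m$. Cauchy–Schwarz over the segments and over $\gamma$, together with (3)–(6), gives
$$\frac1L\,\mathbb E\sum_W\sum_{i\in W\setminus K}\|F_{X_i}(A)-G_{X_i}(B)\|\le4\sqrt{\frac{2k^2S}L}+2\sqrt{\frac{kS}L}+2\sqrt3\,\eta\le12\eta.\tag{7}$$

**Step 5: Comparing the experiments.** In either experiment, let $x$ be the queried entry and $y$ its name. Call an outcome *bad* if $i^*$ lies in no segment, if $i^*\in K$, or if $y$ does not avoid the segment of $i^*$. Define the *record* to be $\bot$ for a bad outcome and $(\Gamma,i^*,x,A,Z_y)$ otherwise. A record other than $\bot$ determines $(i^*,x,\tau(y))$.

Start from the planted experiment, where $x=X_{i^*}$ and $Z_y$ has law $\mathrm{law}(Z_y\mid B)$ given $(A,U)$. Draw $Z_y$ from $\mathrm{law}(Z_y\mid A)$ instead. By (7), this changes the law of the record by at most $12\eta$.

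For fixed $\gamma$ and $i^*$, the record is now generated from $(A,x)$ alone. Replace $x$ with an independent uniform entry. By Pinsker's inequality, superadditivity and (5), this costs at most $\sqrt{kS/(2L)}\le\eta$. The result is exactly the record of the null experiment.

In the null experiment, $i^*$ is independent of $(\Gamma,y)$. So an outcome is bad with probability at most
$$\frac wL+2\eta+\frac{Tm}L\le5\eta.$$
For any event $\mathcal E$ about $(i^*,x,\tau(y))$, the event "$\mathcal E$ or bad" is determined by the record. The planted probability of $\mathcal E$ therefore exceeds its null probability by at most $13\eta+5\eta=\epsilon$. ∎

### B.3 Proof of Theorem 2.6

Let $\eta\in(0,1/4)$ and $c=\eta^4$. We show that the model is $O(\sqrt\eta)$-blind, with an absolute implied constant. Set
$$m=\lfloor\eta L/T\rfloor\ge\frac{\eta L}{2T},\qquad k=\lceil S/\eta^2\rceil\le\frac{2S}{\eta^2}.$$
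Given $\sigma$, the search for a name is a decision tree. Draw independent uniform names $y_1,\dots,y_m$. Let $V_j$ consist of $y_j$ and the leaf that its search reaches, and put $\Omega=(\sigma,V_1,\dots,V_m)$.

**Step 1: Most positions have small deficiency.** Let $E_i$ be the event that none of these $m$ searches reads position $i$, and let $\zeta_i=1-\Pr[E_i]$. Then $\sum_i\zeta_i\le mT\le\eta L$. Call $i$ *good* if $i\le L-\kappa$ and $\zeta_i\le1/2$. At most $3\eta L$ positions are not good.

For a good $i$, let $\mathbb P_i$ denote probability conditioned on $E_i$. Define
$$N=\{l\in[L]:0<|l-i|\le\kappa\},\qquad A=c_{i-1},\qquad B=c_{i+\kappa}.$$
We use three facts.

- (a) $A$ is a function of $X_{<i}$.
- (b) $B$ is a function of $(\sigma,X_{>i})$, obtained by undoing steps $L,L-1,\dots,i+\kappa+1$.
- (c) Given $X_N$ and $X_i$, the cores $A$ and $B$ determine each other.

Computing under $\mathbb P_i$, let
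$$\lambda_i=\operatorname{def}(X_i\mid A,X_N,\Omega)+\operatorname{def}(X_i\mid B,X_N,\Omega).$$

Fix a value $\omega$ of $\Omega$, and let $K$ be the set of positions read. By (a), for $i\notin K$,
$$\operatorname{def}(X_i\mid A,X_N,\omega)\le\operatorname{def}(X_i\mid X_{[1,i+\kappa]\setminus\{i\}},\omega).$$
For $i$ in one residue class modulo $\kappa+1$, the intervals $[i,i+\kappa]$ are disjoint. Apply the chain rule from left to right, placing $i$ last within its interval. This shows that the right-hand sides sum, over that class, to at most $\operatorname{def}(X_{[L]\setminus K}\mid\omega)$.

By (b), the same argument from right to left bounds the terms involving $B$. Lemma B.1 now gives $\sum_{i\text{ good}}\Pr[E_i]\,\lambda_i\le2(\kappa+1)S$. Consequently,
$$\frac1L\sum_{i\text{ good}}\lambda_i\le\frac{4(\kappa+1)S}L\le4\eta^4,\qquad\frac1L\sum_{i\text{ good}}\frac{k\lambda_i}m\le\frac{16(\kappa+1)S^2T}{\eta^3L^2}\le16\eta.\tag{8}$$

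**Step 2: One more search reveals little.** Fix a good $i$, and let $\Gamma_j=(\sigma,X_N,V_1,\dots,V_j)$. Under $\mathbb P_i$, the quantity
$$\operatorname{def}(X_i\mid A,\Gamma_j)+\operatorname{def}(X_i\mid B,\Gamma_j)$$
is nonnegative and nondecreasing in $j$, and it equals $\lambda_i$ at $j=m$. So for some $j<m$, under $\mathbb P_i$,
$$I(X_i;V_{j+1}\mid A,\Gamma_j)+I(X_i;V_{j+1}\mid B,\Gamma_j)\le\lambda_i/m.\tag{9}$$
Write $\Gamma=\Gamma_j$, and fix a value $\gamma$ of positive $\mathbb P_i$-probability.

For a name $y$, we define vectors indexed by the leaves $v$ of its tree whose paths do not read $i$:
$$f_y(A)(v)=\sqrt{M\,\mathbb P_i[V_{j+1}=(y,v)\mid A,\gamma]},\qquad g_y(B)(v)=\sqrt{M\,\mathbb P_i[V_{j+1}=(y,v)\mid B,\gamma]}.$$
The average over $y$ of $\|f_y(A)-g_y(B)\|^2$ is the squared distance between the square roots of the two conditional laws of $V_{j+1}$. By (c), conditioning on $(A,X_i,\gamma)$ is the same as conditioning on $(B,X_i,\gamma)$. We compare both laws with this common refinement. Then (2) and (9) give, for an independent uniform $y$,
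$$\mathbb E_{\mathbb P_i}\mathbb E_y\|f_y(A)-g_y(B)\|^2\le2\lambda_i/m.\tag{10}$$

**Step 3: Removing the conditioning on $E_i$.** Let $v_y$ be the leaf reached by the search for $y$. On the same index set, but under the *original* distribution, define
$$F_y(A)(v)=\sqrt{\Pr[v_y=v\mid A,\gamma]},\qquad G_y(B)(v)=\sqrt{\Pr[v_y=v\mid B,\gamma]}.$$
Complete them to unit vectors using two new coordinates, on which $f_y$ and $g_y$ are zero:
$$\hat F_y=\big(F_y,\sqrt{1-\|F_y\|^2},0\big),\qquad\hat G_y=\big(G_y,0,\sqrt{1-\|G_y\|^2}\big).$$
Then $\|\hat F_y-\hat G_y\|^2=2-2\langle F_y,G_y\rangle$.

Let $p=\Pr[E_i\mid A,\gamma]$. Under the original distribution, $y_{j+1}$ is uniform and independent of $(X,\Gamma)$. It follows that $F_y\ge\sqrt p\,f_y$ coordinatewise. Since $\mathbb E_y\|f_y\|^2=1$,
$$\mathbb E_y\|\hat F_y-f_y\|^2\le2-2\sqrt p\le2(1-p).$$
Under $\mathbb P_i$, the mean of $1-p$ is at most $\zeta_i/(1-\zeta_i)\le2\zeta_i$. The same bounds hold for $\hat G_y$ and $g_y$.

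Apply Lemma B.3 under $\mathbb P_i(\cdot\mid\gamma)$, with $U=X_i$ and $q=1$. Each entry uses the vectors of its name. On average over $\gamma$, we may take $\delta\le2\lambda_i/m$ by (10), and $\rho\le8\zeta_i$. Writing $y^*$ for the name of $X_i$, Jensen's inequality gives
$$d_i:=\mathbb E_{\mathbb P_i}\|\hat F_{y^*}(A)-\hat G_{y^*}(B)\|\le4\sqrt{2k\lambda_i/m}+4\sqrt{8\zeta_i}+2\sqrt{\lambda_i}+2\sqrt{\lambda_i+\eta^2}.\tag{11}$$

**Step 4: Cut and paste.** Work under the original distribution given $\gamma$. The book is uniform on a subcube, subject to reaching the prescribed final core. This subcube fixes $X_N$ and leaves position $i$ free.

Given $(A,X_i)$, the prefix $X_{<i}$ and the suffix $X_{>i}$ are therefore independent. The prefix has the law $\mu$ that is uniform on the allowed prefixes leading to $A$. The suffix has the law $\nu$ that is uniform on the allowed suffixes leading from $B$ to the final core.

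Since $\mu$ depends only on $A$, the law of the pair given $A$ alone is $\mu\otimes\bar\nu$, where $\bar\nu=\mathbb E[\nu\mid A]$. Since $\nu$ depends only on $B$, its law given $B$ alone is $\bar\mu\otimes\nu$, where $\bar\mu=\mathbb E[\mu\mid B]$.

The leaves that do not read $i$ are disjoint product sets in the prefix and the suffix. So Lemma B.4 applies to $F_y(A)$ and $G_y(B)$, for every $y$. It gives
$$\Big\langle\sqrt{\mathrm{law}(v_y\mid A,X_i,\gamma)},\sqrt{\mathrm{law}(v_y\mid A,\gamma)}\Big\rangle\ge2\langle F_y,G_y\rangle-1=1-\|\hat F_y-\hat G_y\|^2.$$
Hence
$$\mathrm{TV}\big(\mathrm{law}(v_y\mid A,X_i,\gamma),\ \mathrm{law}(v_y\mid A,\gamma)\big)\le\sqrt2\,\|\hat F_y(A)-\hat G_y(B)\|.\tag{12}$$

**Step 5: Comparing the experiments.** Given $i^*=i$, the planted experiment draws $(\Gamma,A,X_i)$. It then draws a leaf from $\mathrm{law}(v_y\mid A,X_i,\Gamma)$ with $y=y^*$. We make four changes.

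1. Draw $(\Gamma,A,X_i)$ from $\mathbb P_i$. This costs at most $\zeta_i$ in total variation.
2. Draw the leaf from $\mathrm{law}(v_y\mid A,\Gamma)$. By (12), this costs at most $\sqrt2\,d_i$.
3. Replace $X_i$ with an independent uniform entry, and $y$ with its name. By Pinsker's inequality, this costs at most $\sqrt{\lambda_i/2}$.
4. Draw $(\Gamma,A)$ from the original distribution again. This costs at most $\zeta_i$.

The result is the null experiment given $i^*=i$. Averaging over $i$, the distance between the two experiments is at most
$$3\eta+\frac1L\sum_{i\text{ good}}\Big(2\zeta_i+\sqrt2\,d_i+\sqrt{\lambda_i/2}\Big).$$
By (8), (11), the bound $\sum_i\zeta_i\le\eta L$ and Jensen's inequality, this is $O(\sqrt\eta)$. Taking $\eta$ to be a small enough constant multiple of $\epsilon^2$ proves the theorem. ∎

### B.4 Proof of Corollary 2.8

Take $M=L$ and $D=1$, so that the phone book is the table of $f$. Suppose that the algorithm finds a preimage with probability $\beta$. Let $Y$ be the number of preimages of $f(i^*)$, so that $\mathbb EY\le2$.

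Given $f$ and the challenge, $i^*$ is uniform among the preimages. By Cauchy–Schwarz, the algorithm outputs $i^*$ with probability
$$\mathbb E\big[\mathbf 1\{\text{success}\}/Y\big]\ge\beta^2/\mathbb EY\ge\beta^2/2.$$
For $L>4/\beta^2$, it is therefore not $(\beta^2/4)$-blind. The two claims follow from Theorem 2.5 and from Theorem 2.6 with $\kappa=0$. In the remaining case $S>cL$, the second claim is trivial because $T\ge1$. ∎
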